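# Inference on Misspecified ReLU Network Sieves: A Lower Bound at Any Fixed Depth and a Sharp Width Threshold for One Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a ReLU network of growing size can be treated as a misspecified parametric model, as a linear sieve can. Let $\delta$ be its approximation error. For a quadratic regression function and a class of regressor densities that includes the logistic, at any fixed depth and dimension, no estimator recovers the pseudo-true network at a rate better than $\min\{\delta,1/(\delta\sqrt T)\}$ uniformly over $T^{-1/2}$ perturbations of the regression function.

For one hidden layer, one bounded regressor, a smooth regression function with positive second derivative and geometrically $\beta$-mixing data, we find the limit law of the least squares network for widths $k\to\infty$ with $k=O(T^{1/8})$. At a typical point the sandwich variance has order $k^4/T$, against $k/T$ for fixed knots. Among widths with $k^7\log^2T=o(T)$, the estimator, centered at the pseudo-true value and standardized, is asymptotically standard normal if and only if $k=o(T^{1/8})$. This means that $\delta$ must be of *larger* order than $T^{-1/4}$. At the threshold the limit is non-normal. Below it, an autocorrelation robust $t$ test based on the Gauss–Newton Hessian rejects a true null with probability tending to one, while a $t$ test of the pseudo-true value based on refitting is valid.

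JEL Classification: C12, C14, C22, C45

Keywords: Nonlinear Sieve; ReLU Network; Pseudo-true Value; Sieve Riesz Representer; Pre-asymptotic Variance; Nonstandard Asymptotics

## 1 Introduction

Neural networks are a common way to fit nonlinear relations among economic time series. A network of finite size is rarely exactly right, so it can be viewed in two ways. It is a misspecified parametric model, whose estimate is approximately normal around a pseudo-true value with a sandwich variance (White, 1989). It is also one member of a sieve, whose size grows with the sample size $T$ (Chen and Shen, 1998; Chen and White, 1999).

For linear sieves the two views agree. Chen, Liao and Sun (2014), henceforth CLS, prove asymptotic normality of plug-in sieve M estimators of regular and irregular functionals under weak dependence. They show that autocorrelation drops out of the limiting variance in the irregular case. They also show that, for linear sieves, their test statistics coincide with those of a researcher who regards the sieve as a parametric model. Their argument uses a Riesz representer on the finite dimensional linear span of the sieve. Networks of a given size have an infinite dimensional span, so their results leave open whether the two views agree for networks.

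The existing theory for networks does not settle this question. White (1989) holds the width fixed, as do Feder (1975) and Hansen (2017) for regressions with estimated kinks. For growing networks, Chen and White (1999), Shen, Jiang, Sakhanenko and Lu (2019), Farrell, Liang and Misra (2021) and Chen, Liao and Wang (2025) obtain normal limits for functionals from rate and approximation conditions or from orthogonal scores. They do not describe the fluctuation of the fit around the pseudo-true network. Ballarin, Gonon and Grigoryeva (2026) draw the hidden weights at random, which makes the sieve linear. We are not aware of a result that determines how fast a fitted network may grow before the sandwich approximation fails.

We show that the two views disagree for ReLU networks. Our first result holds at any fixed depth and dimension, for a quadratic regression function and regressor densities such as the logistic. If $\delta$ is the approximation error, a change of size $\varepsilon$ in the regression function can move the pseudo-true network by an amount of order $\min\{\delta,\varepsilon/\delta\}$. For a linear sieve the movement is at most $\varepsilon$. In particular, once $\delta=O(T^{-1/4})$, the pseudo-true network cannot be estimated with error $o(\delta)$ in the local minimax sense. The familiar $o(T^{-1/4})$ rate condition thus places the network where its pseudo-true value is no longer a useful center.

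Our second result is a distribution theory for one hidden layer and one regressor, when the regression function is smooth with positive second derivative. With $k$ linear pieces, the sandwich variance of the fit at a typical point has order $k^4/T$. The integral of the fit over an interval, a regular functional, has sandwich variance of order $k^2/T$. Among widths with $k\to\infty$ and $k^7\log^2T=o(T)$, the sandwich normal approximation holds exactly when $k=o(T^{1/8})$. At $k\asymp T^{1/8}$ the knot displacements converge to the minimizer of a random nonconvex functional. The irrelevance of autocorrelation found by CLS survives in both regimes, although for a different reason.

Our third result concerns tests in the same model with $k=o(T^{1/8})$. The orthonormal series $t$ test computed with the usual nonlinear least squares Hessian has null rejection probability tending to one. A $t$ test that refits the network on subsamples is valid for the pseudo-true value.

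These results have one cause. The residual of a good piecewise linear approximation is a fine ripple. Moving many kinks together shifts the ripple, which changes the fit by as much as the approximation error while hardly changing the risk.

Several ingredients have precedents. The optimal knot density is classical (McClure, 1975). Eventual uniqueness of the best linear spline, and its link with discontinuous approximation, are due to Barrow, Chui, Smith and Ward (1978). Similar flat directions slow Lloyd's algorithm in one dimension (Du, Emelianenko and Ju, 2006). The balance that gives $T^{1/8}$ follows the scaling argument of Larkin (1970) and Imry and Ma (1975) for ordered media under random forces. Our approximation of the square adapts Yarotsky (2017) and Lu, Shen, Yang and Zhang (2021), and linear pieces are counted as in Telgarsky (2016).

Section 2 describes the two models. Section 3 gives the lower bound. Section 4 derives the sandwich variance and the limit laws. Section 5 treats autocorrelation robust tests, and Section 6 concludes. Auxiliary results are in Appendix A and the main proofs are in Appendix B.

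*Notation.* The density of $X_t$ is $p$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p)$. We write $P_T$ for the sample average, $P$ for the expectation and $\mathbb G_T=\sqrt T(P_T-P)$. The fractional part of $\zeta$ is $\{\zeta\}$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $T$ or on the width. The space $H_0^1$ consists of absolutely continuous $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $|\psi|_1^2\equiv\int\psi'^2<\infty$.

## 2 Network Sieve M Estimation

The data are strictly stationary and satisfy
$$Y_t=h_0(X_t)+u_t,\qquad E[u_t|X_t]=0 .$$
For a class of networks $\mathcal N$, let $\delta=\inf_{g\in\mathcal N}\|h_0-g\|$. A *pseudo-true network* attains this infimum. We work with two examples, and the conditions listed in each are assumed whenever it is invoked.

**Example 2.1** *(Deep networks).* Fix $d,L\ge1$. Each member of $\mathcal N$ is an affine function on $\mathbb R^d$ plus a fully connected ReLU network with $L$ hidden layers of width $w$. The weights are unrestricted. The function $h_0$ is a quadratic polynomial with $\partial^2h_0/\partial x_1^2\ne0$. The density $p$ is bounded away from zero on $[0,1]^d$, $|X_t|$ has a finite exponential moment, and, with $e_1$ the first unit vector,
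$$p(x+se_1)+p(x-se_1)\le(2+Cs^2)\,p(x)\qquad\text{for all }x\text{ and }|s|\le1. \tag{2.1}$$
Independent logistic or Laplace coordinates satisfy these conditions.

**Example 2.2** *(Shallow network time series regression).* Suppose that:

(i) $\{(X_t,u_t)\}$ is geometrically $\beta$-mixing, and $(X_0,X_j)$ has a Lebesgue density for each $j\ge1$;

(ii) $X_t\in[0,1]$, and $p$ and $h_0$ are infinitely differentiable on $[0,1]$ with $p>0$ and $h_0''>0$;

(iii) $\sigma^2(x)=E[u_t^2|X_t=x]$ is continuous and positive, and $\sup_xE[u_t^8|X_t=x]<\infty$.

The sieve $\mathcal N=\mathcal N_k$ consists of the functions
$$g(x)=\beta_0+\beta_1x+\sum_{j=1}^{k-1}\gamma_j(x-\tau_j)_+ \tag{2.2}$$
that are bounded on $[0,1]$ by a fixed constant larger than $\|h_0\|_\infty$. The estimator $\widehat h$ minimizes $P_T(Y-g(X))^2$ over $\mathcal N_k$, up to an error $o_p(T^{-1})$. Throughout, $k=k_T\to\infty$. The pseudo-true network, which is unique for large $k$, is denoted by $h_k$.

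Example 2.2 allows $X_t=Y_{t-1}$ and autocorrelated errors. It therefore covers the kind of dynamic misspecification considered by CLS.

## 3 A Lower Bound for the Pseudo-true Network

Best approximations by networks need not exist, so we allow a small tolerance in selecting them.

**Theorem 3.1** *In Example 2.1, $\delta\asymp w^{-2L}$, and in Example 2.2, $\delta\asymp k^{-2}$. In either example there is $c_*>0$ such that the following holds for all large widths and all $\varepsilon>0$. Put $m=\min\{\delta,\varepsilon/\delta\}$. Let $\Pi:L^2(p)\to\mathcal N$ be any map with*
$$\|h-\Pi h\|^2\le\inf_{g\in\mathcal N}\|h-g\|^2+c_*\varepsilon m,$$
*and with $\Pi h_0=h_k$ in Example 2.2.*

*(i) There is $h_1$ with $\|h_1-h_0\|=\varepsilon$ and $\|\Pi h_1-\Pi h_0\|\ge2c_*m$.*

*(ii) Let $\varepsilon=T^{-1/2}$, and let the errors be i.i.d. $N(0,1)$ and independent of $\{X_t\}$. Then every estimator $\widetilde g$ satisfies*
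$$\max_{h\in\{h_0,h_1\}}\ {\Pr}_h\Big(\|\widetilde g-\Pi h\|\ge c_*\min\Big\{\delta,\frac1{\delta\sqrt T}\Big\}\Big)\ge\frac14 .$$

A network in Example 2.1 has $O(w^2)$ parameters, which suggests an estimation error of order at most $w/\sqrt T$. For $w\lesssim T^{1/(8L)}$ the lower bound is instead $w^{2L}/\sqrt T$.

Part (i) also restricts any delta method. If exact best approximation is Fréchet differentiable at $h_0$, then letting $\varepsilon\to0$ shows that its derivative has norm at least $2c_*/\delta$. The better the network approximates, the more it amplifies noise.

In Example 2.2, the error of least squares is bounded by the same expression.

**Theorem 3.2** *In Example 2.2, if $k^7\log^2T=o(T)$, then $\|\widehat h-h_k\|_\infty=O_p(\min\{\delta,1/(\delta\sqrt T)\})$.*

## 4 Asymptotic Distribution of the Least Squares Network

From now on we work in Example 2.2. We consider two functionals,
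$$f_0(h)=h(x),\qquad f_1(h)=\int_0^xh(z)\,dz .$$
In the terminology of CLS the first is irregular and the second is regular.

### 4.1 Local Geometry

Define
$$G(x)=\frac{\int_0^x(p\,h_0''^2)^{1/5}}{\int_0^1(p\,h_0''^2)^{1/5}},\qquad A=\frac1{720}\Big(\int_0^1(p\,h_0''^2)^{1/5}\Big)^5,\qquad c_0=\frac{h_0''}{2G'^2},\qquad c_1=\frac{c_0}{G'} .$$
These satisfy
$$c_0^2\,p/G'=180A. \tag{4.1}$$
The ripple is described by the periodic functions
$$Q_0(\zeta)=\{\zeta\}^2-\{\zeta\}+\tfrac16,\qquad Q_1(\zeta)=\int_0^\zeta Q_0 .$$

Let $0=\tau_0^*<\dots<\tau_k^*=1$ be the knots of $h_k$ together with the end points. Let $\kappa$ be the piecewise linear function with $\kappa(\tau_j^*)=j$. Then $\{\kappa(x)\}$ is the relative position of $x$ in its cell.

**Lemma 4.1** *For large $k$, $h_k$ is unique and has $k-1$ distinct knots, and $\delta^2=Ak^{-4}(1+o(1))$. Uniformly in $x$, $\kappa(x)=kG(x)+O(1/k)$ and*
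$$f_i(h_0)-f_i(h_k)=k^{-2-i}\big[c_i(x)Q_i(\kappa(x))+O(1/k)\big],\qquad i=0,1.$$

### 4.2 Sieve Riesz Representer and Sandwich Variance

Collect the parameters in (2.2) in a vector $\alpha$. Let $H$ be the Hessian of $\frac12E(Y-g_\alpha(X))^2$ at the pseudo-true value. With all derivatives evaluated there, put
$$v_i^*(z)=\frac{\partial g_\alpha(z)}{\partial\alpha'}H^{-1}\frac{\partial f_i(g_\alpha)}{\partial\alpha},\qquad \|v_i^*\|_{sd}^2=Var\Big(T^{-1/2}\sum_{t=1}^T[Y_t-h_k(X_t)]\,v_i^*(X_t)\Big).$$
Thus $\|v_i^*\|_{sd}^2/T$ is the sandwich variance with all autocovariances included. It is the analogue for networks of the pre-asymptotic variance of CLS.

Let $\Gamma(y,z)=\min(y,z)-yz$ and $\bar\sigma=\sigma\circ G^{-1}$, and define
$$\Omega(y)=\frac3{5A}\int_0^1\Gamma(y,z)^2\,\bar\sigma^2(z)\,dz .$$

**Theorem 4.1** *For large $k$, $H$ is nonsingular. For $i=0,1$, uniformly over $x$ and $z$ that are not knots of $h_k$,*
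$$k^{i-2}v_i^*(z)=\frac{c_i(x)Q_i'(\kappa(x))}{10A}\ \Gamma(G(x),G(z))\ c_0(z)Q_0'(\kappa(z))+o(1), \tag{4.2}$$
$$\|v_i^*\|_{sd}^2=k^{4-2i}\big[c_i(x)^2Q_i'(\kappa(x))^2\,\Omega(G(x))+o(1)\big]. \tag{4.3}$$

The representer (4.2) does not concentrate near $x$. The error at $x$ is driven by observations from the whole interval. The argument by which CLS remove autocovariances, based on a small ratio of $L^1$ to $L^2$ norms, is therefore unavailable. They vanish from (4.3) because the representer oscillates, and this happens even for the regular functional $f_1$.

As an illustration, let $X_t$ be uniform, $h_0(x)=x^2$ and $\sigma=1$, and write $\zeta=\{kx\}$. The leading term of $\|v_0^*\|_{sd}$ is $6k^2x(1-x)|2\zeta-1|$. For separate linear regressions on the same cells, held fixed, it is $[k(1+3(2\zeta-1)^2)]^{1/2}$. At $k=10$ and $x=0.525$ these are about $75$ and $4.2$.

### 4.3 Limit Laws

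The relevant measure of noise is
$$\lambda_T=k^4/\sqrt T\ \asymp\ 1/(\delta^2\sqrt T).$$
Let $W$ be Gaussian white noise on $[0,1]^2$. Put $D_\lambda(\zeta,z)=[Q_0(\zeta-\lambda z)-Q_0(\zeta)]/\lambda$ for $\lambda>0$, and $D_0(\zeta,z)=-Q_0'(\zeta)z$. For $\psi\in H_0^1$ define
$$\mathcal W_\lambda(\psi)=\sqrt{180A}\iint\bar\sigma(y)D_\lambda(\zeta,\psi(y))\,W(dy,d\zeta),\qquad \mathcal M_\lambda(\psi)=10A\,|\psi|_1^2+2\mathcal W_\lambda(\psi).$$

**Lemma 4.2** *For $0\le\lambda<\infty$, $\mathcal W_\lambda$ has a version that is continuous in the supremum norm on every ball of $H_0^1$. Almost surely $\mathcal M_\lambda$ has a unique minimizer $\psi_\lambda$. For $\lambda=0$,*
$$\psi_0(y)=-\mathcal W_0(\Gamma(y,\cdot))/(10A)\sim N(0,\Omega(y)).$$
*For $\lambda>0$ and $0<y<1$, the support of $\psi_\lambda(y)$ is $\mathbb R$.*

Let $\widehat\tau_j$ be the ordered knots of $\widehat h$. Let $\widehat\psi\in H_0^1$ be the linear interpolant of
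$$\widehat\psi(j/k)=k\,[G(\widehat\tau_j)-G(\tau_j^*)]/\lambda_T .$$
Then $\lambda_T\widehat\psi$ is the displacement of the knots, measured in cells.

**Theorem 4.2** *Let $\lambda_T\to\lambda\in[0,\infty)$. Then $\widehat h$ has $k-1$ distinct knots with probability tending to one, and $\widehat\psi\to_d\psi_\lambda$ in $C[0,1]$. For $i=0,1$, uniformly in $x$,*
$$k^{2+i}\big[f_i(\widehat h)-f_i(h_k)\big]=c_i(x)\Big[Q_i(\kappa(x))-Q_i\big(\kappa(x)-\lambda_T\widehat\psi(G(x))\big)\Big]+o_p(\lambda_T). \tag{4.4}$$

To state the consequence for a single functional, we exclude the few positions in a cell where a leading term vanishes or is discontinuous.

**Assumption 4.1** *The point $x\in(0,1)$ is fixed, and $\{kG(x)\}\to\zeta_0$, where $\zeta_0$ is not one of $0,\ \frac12,\ 1,\ \frac12\pm\frac1{\sqrt{12}}$.*

The convergence of $\{kG(x)\}$ can always be arranged along subsequences. Fix $i\in\{0,1\}$ and let
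$$S_T(h)=\sqrt T\,[f_i(\widehat h)-f_i(h)]/\|v_i^*\|_{sd}.$$

**Theorem 4.3** *Let Assumption 4.1 hold and $k^7\log^2T=o(T)$.*

*(i) If $k^8/T\to0$, then $|S_T(h_0)|\to_p\infty$ and*
$$S_T(h_k)=\mathbb G_T[(Y-h_k)v_i^*]/\|v_i^*\|_{sd}+o_p(1)\to_dN(0,1).$$

*(ii) If $k^8/T\to\lambda^2\in(0,\infty)$, then*
$$S_T(h_k)\to_d\frac{Q_i(\zeta_0)-Q_i\big(\zeta_0-\lambda\psi_\lambda(G(x))\big)}{\lambda\,|Q_i'(\zeta_0)|\,\Omega(G(x))^{1/2}} .$$
*The limit of $S_T(h_0)$ is obtained by deleting the term $Q_i(\zeta_0)$. Both limits are bounded and nondegenerate.*

*(iii) If $k^8/T\to\infty$, then $S_T(h_k)\to_p0$ and $S_T(h_0)\to_p0$.*

*Hence $S_T(h_k)\to_dN(0,1)$ if and only if $k=o(T^{1/8})$, and $S_T(h_0)\to_dN(0,1)$ never holds.*

Wider networks do not restore the sandwich formula. It overstates the integrated error at every width beyond the threshold.

**Proposition 4.4** *If $k^8/T\to\infty$, with no upper restriction on $k$, then for $h=h_k$ and for $h=h_0$,*
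$$T\|\widehat h-h\|^2\Big/\int_0^1\|v_0^*\|_{sd}^2\,dx\to_p0 .$$

## 5 Autocorrelation Robust Inference

Nonlinear least squares routines usually replace $H$ by the Gauss–Newton matrix $P_T[(\partial g/\partial\alpha)(\partial g/\partial\alpha')]$. This looks harmless because the misspecification vanishes. The derivatives of (2.2) span the space $\widehat{\mathcal V}$ of functions that are linear on each estimated cell. The resulting representer $\widehat v\in\widehat{\mathcal V}$ solves $P_T[\widehat v\,v]=f_i(v)$ for all $v\in\widehat{\mathcal V}$.

Fix $M\ge1$. Let $\chi_1,\dots,\chi_M$ be continuously differentiable orthonormal functions on $[0,1]$ with zero integral. The orthonormal series statistic of CLS, computed with this representer, is
$$t_T(h)=\frac{\sqrt T\,[f_i(\widehat h)-f_i(h)]}{(M^{-1}\sum_{m=1}^M\widehat\Lambda_m^2)^{1/2}},\qquad\widehat\Lambda_m=T^{-1/2}\sum_{t=1}^T\chi_m(t/T)\,[Y_t-\widehat h(X_t)]\,\widehat v(X_t).$$

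**Theorem 5.1** *Let Assumption 4.1 hold and $k=o(T^{1/8})$. Then $|t_T(h_k)|\to_p\infty$ and $|t_T(h_0)|\to_p\infty$ for $i=0,1$.*

The Hessian can be avoided by refitting, as in Ibragimov and Müller (2010). Fit the network, with the same $k$, on $M+1$ consecutive subsamples of length $\lfloor T/(M+1)\rfloor$. Let $\bar f$ and $s_f^2$ be the sample mean and sample variance of the $M+1$ plug-in estimates.

**Theorem 5.2** *Under the conditions of Theorem 5.1, $\sqrt{M+1}\,[\bar f-f_i(h_k)]/s_f\to_dt(M)$.*

## 6 Conclusion

For the ReLU sieves studied here, a vanishing specification error has a large effect on sampling variation. In the shallow model with one regressor, the sandwich approximation is correct only while the approximation error exceeds $T^{-1/4}$ in order. In that range the bias dominates the standard error, so undersmoothing cannot connect the parametric theory with inference on $h_0$.

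For deep networks we have proved only the lower bound, and only at quadratic regression functions. The limit laws concern global least squares, and we have not found a nondegenerate limit beyond $k\asymp T^{1/8}$. The results do not address smooth activations, or procedures that use a network only through its convergence rate.

## Appendix

## A Auxiliary Results for Example 2.2

Throughout this appendix $k$ is large.

### A.1 Approximation

Describe a partition $0=\tau_0\le\dots\le\tau_k=1$ by $\mathbf y=(y_j)$, where $y_j=G(\tau_j)$, and put $\Delta_j=y_j-y_{j-1}$. Let $r$ be the residual from the $L^2(p)$ projection of $h_0$ on functions that are linear on each cell, with no continuity imposed. Put $J(\mathbf y)=\|r\|^2$. Every network whose knots are among the $\tau_j$ satisfies
$$g=h_0-r+d,\qquad\|h_0-g\|^2=J(\mathbf y)+\|d\|^2, \tag{A.1}$$
where $d$ is linear on each cell.

On cell $j$ write $x=\tau_{j-1}+\zeta(\tau_j-\tau_{j-1})$. By Taylor's formula with integral remainder, $h_0(x)$ is a linear function of $\zeta$ plus $(\tau_j-\tau_{j-1})^2$ times a smooth function of $(\tau_{j-1},\tau_j,\zeta)$. Projection on $\{1,\zeta\}$ with weight $p(x)$ is also smooth in the end points. Hence
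$$r(x)=\Delta_j^2\,\rho(y_{j-1},y_j,\zeta),\qquad\rho(y,y,\zeta)=c_0(G^{-1}(y))\,Q_0(\zeta), \tag{A.2}$$
with $\rho$ smooth on $[0,1]^3$.

The contribution of a cell to $J$ is therefore $\Delta_j^5$ times a smooth, positive, symmetric function of its end points. By (4.1) and $\int_0^1Q_0^2=1/180$, this function equals $A$ on the diagonal. Symmetry removes the first order term off the diagonal, so
$$J(\mathbf y)=\sum_j\Delta_j^5\big[A+\Delta_j^2J_1(y_{j-1},y_j)\big], \tag{A.3}$$
where $J_1$ is smooth and the bracket is bounded away from zero. The envelope theorem gives
$$\partial J/\partial y_j=(p/G')(\tau_j)\,[r(\tau_j-)^2-r(\tau_j+)^2]. \tag{A.4}$$

Let $\mathcal U=\{\mathbf y:\max_j|k\Delta_j-1|\le1/2\}$. On $\mathcal U$, (A.2) shows that $r(\tau_j\pm)$ is positive and of order $k^{-2}$.

We identify a vector $z$ having $z_0=z_k=0$ with its linear interpolant on the grid $j/k$. Then $|z|_1^2=k\sum(z_j-z_{j-1})^2$, and both $\max|z_j|$ and $\sum|z_j-z_{j-1}|$ are at most $|z|_1$. Differentiating (A.3) twice gives, on $\mathcal U$,
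$$J''(\mathbf y)[z,z]=20A\sum_j\Delta_j^3(z_j-z_{j-1})^2+O(k^{-6}|z|_1^2)\asymp k^{-4}|z|_1^2 . \tag{A.5}$$

**Lemma A.1** *There is $\eta_0>0$ such that $J(\mathbf y)\le\min J+\eta_0k^{-5}$ implies that $\mathbf y$ is interior to $\mathcal U$. The minimizer $\mathbf y^*$ is unique, with $y_j^*=j/k+O(k^{-2})$ and $k\Delta_j^*=1+O(k^{-3/2})$. Its residual $r^*$ is continuous.*

**Proof.** Let $\mathbf y^\circ=(j/k)$ and suppose $J(\mathbf y)\le J(\mathbf y^\circ)+\eta_0k^{-5}$. Then $\sum\Delta_j^5\lesssim k^{-4}$, so $\max\Delta_j\lesssim k^{-4/5}$ and $\sum\Delta_j^7=o(k^{-5})$. Use $\sum\Delta_j=1$ and the inequality $s^5-5s+4\ge4(s-1)^2$ for $s\ge0$. They give
$$4A\sum_j(k\Delta_j-1)^2\le\eta_0+o(1).$$
This proves the first claim. Uniqueness follows from (A.5), since $\mathcal U$ is convex.

Only the $J_1$ terms contribute to the gradient at $\mathbf y^\circ$, so $|J'(\mathbf y^\circ)[z]|\lesssim k^{-6}|z|_1$. With (A.5) this yields $|\mathbf y^*-\mathbf y^\circ|_1\lesssim k^{-2}$, which implies both estimates. Finally, (A.4) vanishes at $\mathbf y^*$ and both one-sided residuals are positive, so they are equal. ∎

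**Proof of Lemma 4.1.** By (A.1) and Lemma A.1, $h_k=h_0-r^*$ is the unique best network. A network with fewer than $k-1$ knots in $(0,1)$ can be described by a partition with some $\Delta_j=0$, which is outside $\mathcal U$. So $h_k$ has $k-1$ knots.

The claims about $\delta$, $\kappa$ and $f_0$ follow from (A.2), (A.3) and Lemma A.1. For $f_1$, note that $r^*$ is orthogonal to linear functions on each cell, and $1/p$ is within $O(k^{-2})$ of such a function. Each complete cell thus contributes $O(k^{-5})$ to $\int_0^xr^*$. The incomplete cell gives the stated term by (A.2). ∎

For a network with $\mathbf y\in\mathcal U$, let $a_j=k^2(h_0-g)(\tau_j)$ for $0\le j\le k$. Let $a_j^*=c_0(\tau_j^*)/6+O(1/k)$ be the values for $h_k$. We use the coordinates
$$\theta=(\varphi,b),\qquad\varphi_j=k(y_j-y_j^*),\qquad b_j=a_j-a_j^*,\qquad|\theta|_*^2=|\varphi|_1^2+k\sum_jb_j^2 .$$
Note that
$$\max_j|\varphi_j|\le|\theta|_*,\qquad\max_j|\varphi_j-\varphi_{j-1}|\vee\max_j|b_j|\le|\theta|_*/\sqrt k . \tag{A.6}$$
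Put $\Theta=\{|\theta|_*\le\sqrt k/4\}$, on which $\mathbf y\in\mathcal U$. Define
$$F_\theta=k^2(h_0-g_\theta),\qquad\mathcal D(\theta)=k^6\big(\|h_0-g_\theta\|^2-\delta^2\big).$$

**Lemma A.2** *(i) If $\mathbf y\in\mathcal U$, then $\mathcal D(\theta)\gtrsim|\theta|_*^2$ and $k^3\|d\|\lesssim|\theta|_*$.*

*(ii) For fixed $R$, uniformly over $|\theta|_*\le R$, $\ \mathcal D(\theta)=10A|\varphi|_1^2(1+o(1))+k^6\|d\|^2$.*

*(iii) Fix $\psi\in C^2\cap H_0^1$ and $S<\infty$. There is a smooth curve $\theta(s)$, $0\le s\le S$, with $\varphi_j(s)=s\psi(j/k)$, $|\theta(s)|_*\lesssim s$ and $k^3\|d\|\lesssim s/k$.*

**Proof.** By (A.1), $\mathcal D=k^6[J(\mathbf y)-J(\mathbf y^*)]+k^6\|d\|^2$. By (A.5) the first term is $\asymp|\varphi|_1^2$. Part (ii) follows from (A.5) and (A.6).

The end values of $k^2d$ on cell $j$ vanish at $\theta=0$. By (A.2) they equal $-b_{j-1}$ and $-b_j$, up to errors $O(|\varphi_j-\varphi_{j-1}|+|\varphi|_1/k)$. Moreover, $k^6\|d\|^2$ is comparable to $k$ times the sum of the squared end values. Hence $k\sum b_j^2\lesssim k^6\|d\|^2+|\varphi|_1^2$ and $k^6\|d\|^2\lesssim|\theta|_*^2$. This proves (i).

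For (iii), choose $b$ so that $d$ vanishes at $0$ and at the right end of every cell. Then $b_j=O(s/k)$, and the remaining end values of $d$ are the jumps of $r$. We have
$$\Delta_j^4-\Delta_j^{*4}=4sk^{-5}[\psi'(j/k)+O(1/k)].$$
Since the gradient of $J$ vanishes at $\mathbf y^*$, (A.3) gives
$$\partial J/\partial y_j=5A\big[(\Delta_j^4-\Delta_j^{*4})-(\Delta_{j+1}^4-\Delta_{j+1}^{*4})\big]+O(sk^{-7})=O(sk^{-6}).$$
By (A.4), the jumps of $r$ are $O(sk^{-4})$. ∎

**Lemma A.3** *On $\Theta$, $F_\theta$ is uniformly bounded, and $\|F_\theta-F_{\theta'}\|_\infty\lesssim|\theta-\theta'|_\infty$. For fixed $R$, uniformly over $|\theta|_*\le R$ and $x$, with $\kappa=\kappa(x)$ and $\varphi=\varphi(G(x))$,*
$$F_\theta(x)-F_0(x)=c_0(x)[Q_0(\kappa-\varphi)-Q_0(\kappa)]+O(|\theta|_*/\sqrt k), \tag{A.7}$$
$$k^3\int_0^x(r-r^*)=c_1(x)[Q_1(\kappa-\varphi)-Q_1(\kappa)]+O(|\theta|_*/\sqrt k). \tag{A.8}$$

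**Proof.** Suppose $x$ has position $\zeta$ in cell $j$ of the partition given by $\theta$, and put $\kappa_\theta=j-1+\zeta$. Let $\widetilde\rho$ be $\rho$ minus its linear interpolant between $\zeta=0$ and $\zeta=1$. Then
$$F_\theta(x)=(1-\zeta)a_{j-1}+\zeta a_j+(k\Delta_j)^2\,\widetilde\rho(y_{j-1},y_j,\zeta),$$
which is bounded. Along a segment in $\Theta$ each knot moves monotonically, so $F_\theta(x)$ and $\kappa_\theta$ are continuous and piecewise smooth. With a dot for the derivative along the segment,
$$\dot\kappa=-\frac{(1-\zeta)\dot\tau_{j-1}+\zeta\dot\tau_j}{\tau_j-\tau_{j-1}},\qquad\dot\tau_j=\frac{\dot\varphi_j}{kG'(\tau_j)},$$
$$\dot F=\big[a_j-a_{j-1}+(k\Delta_j)^2\partial_\zeta\widetilde\rho\,\big]\dot\kappa+O\big(|\dot b|_\infty+|\dot\varphi_j-\dot\varphi_{j-1}|+|\dot\varphi|_\infty/k\big).$$
This proves the Lipschitz bound.

Now take the segment from $0$ to $\theta$, with $|\theta|_*\le R$. Along it, $|j/k-G(x)|=O(1/k)$, while $k\Delta_j-1$ and $a_j-a_{j-1}$ are $O(k^{-1/2})$. By (A.6),
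$$\dot\kappa=-\varphi(G(x))+O(|\theta|_*/\sqrt k),\qquad\dot F=c_0(x)Q_0'(\zeta)\,\dot\kappa+O(|\theta|_*/\sqrt k).$$
Integrating, and using that $Q_0$ is Lipschitz, gives (A.7).

For (A.8), the integral of $r$ from $\tau_{j-1}$ to $x$ is $\Delta_j^3\rho_1(y_{j-1},y_j,\zeta)$. Here $\rho_1$ is smooth and $\rho_1(y,y,\zeta)=c_1(G^{-1}(y))Q_1(\zeta)$. Since $Q_1(1)=0$, the integral over a complete cell is $\Delta_j^4$ times a smooth function. The complete cells together therefore have derivative $O(k^{-4}|\theta|_*)$. The incomplete cell has derivative $k^{-3}[c_1(x)Q_1'(\zeta)\dot\kappa+O(|\theta|_*/\sqrt k)]$. Integrate again. ∎

We also need a bound on covering numbers $N(\epsilon)$ in the supremum norm. Both $\{|\theta|_*\le R\}$ and $\mathcal K_R=\{\psi\in H_0^1:|\psi|_1\le R\}$ satisfy
$$\log N(\epsilon)\lesssim(R/\epsilon)\log(2+R/\epsilon). \tag{A.9}$$
For $\mathcal K_R$, and hence for $\varphi$, Birman and Solomjak (1967) give the bound $CR/\epsilon$. For $b$, one ball suffices unless $k<(R/\epsilon)^2$. In that case, round each $b_j$ toward zero to a multiple of $\epsilon$. Since $\sum|b_j|\le2R$, at most $(2k+3)^{2R/\epsilon}$ vectors result.

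### A.2 Probability bounds

Put $U=T^{1/8}$ and $\nu=k\log^2T/T$.

**Lemma A.4** *(i) There are events $\mathcal E_T$, with probability tending to one, that have the following property. If a class $\mathcal F$ of functions of $x$ satisfies (A.9), and $\sup_{q\in\mathcal F}\|q\|_\infty\lesssim\eta R$ with $\eta\le1$, then*
$$E\Big[1_{\mathcal E_T}\sup_{q\in\mathcal F}\big(|\mathbb G_T(uq)|+|\mathbb G_Tq|\big)\Big]\lesssim R\,(\eta^{1/3}+T^{-1/4}).$$

*(ii) For bounded $\chi$, the centered versions of $T^{-1/2}\sum_t\chi(t/T)u_t1\{X_t\le z\}$ and $T^{-1/2}\sum_t\chi(t/T)1\{X_t\le z\}$ are $O_p(1)$ uniformly in $z$.*

*(iii) If $k\le T$, then with probability tending to one, for all $g\in\mathcal N_k$,*
$$\big|(P_T-P)[(Y-g)^2-u^2]\big|\lesssim\|g-h_0\|\sqrt\nu+U\nu .$$

**Proof.** Cut the sample into blocks of length $\ell=\lceil C\log T\rceil$. By Berbee's (1979) coupling, outside an event of probability at most $T\beta(\ell)\to0$, the blocks coincide with copies for which the odd blocks are independent and the even blocks are independent. Let $\mathcal E_T$ be the event that this coincidence holds and $\max_t|u_t|\le U$.

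On $\mathcal E_T$ we may use the copies and replace $u$ by $\bar u=u1\{|u|\le U\}$. The replacement changes $E[uq(X)]$ by $O(U^{-7}\|q\|)$, which is negligible in all three parts.

Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) bounds a covariance at lag $j$ by $8\beta(j)^{1/2}$ times the product of the $L^4$ norms. Use this or the Cauchy–Schwarz inequality. A block sum of $\bar uq(X)$ or of $q(X)$, with bounded deterministic weights, then has variance $\lesssim\ell V$, where
$$V=\min\big(\|q\|_{L^4(p)}^2,\ \ell\|q\|^2\big).$$
By Bernstein's inequality, the corresponding centered full sum, divided by $\sqrt T$, exceeds
$$C\big(\sqrt{Vs}+\ell U\|q\|_\infty\,s/\sqrt T\big) \tag{A.10}$$
in absolute value with probability at most $4e^{-s}$.

(i) Chain along nets with dyadic radii, stopping at radius $R/T$, and apply (A.10) to the links. With $\mathcal H=1+\log N$, the expectation is at most a constant times
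$$\int_0^{\eta R}\sqrt{\mathcal H(\epsilon)}\,d\epsilon+\frac{\ell U}{\sqrt T}\int_{R/T}^R\mathcal H(\epsilon)\,d\epsilon+\frac{UR}{\sqrt T}\lesssim R\eta^{1/3}+RT^{-3/8}\log^3T .$$

(ii) Take a dyadic grid with about $T^2$ intervals. By (A.10), with probability tending to one each interval contains $O(\log^2T)$ observations. At each coarser level $n$, the maximum over the $2^n$ dyadic intervals has expectation $\lesssim2^{-n/4}\sqrt{n+1}+\ell U(n+1)/\sqrt T$. The sum over levels is bounded. A part of one finest interval contributes $O(U\log^2T/\sqrt T)$.

(iii) Use the same grid. Given $g$, set $\widetilde g=0$ on the grid intervals that contain a knot. On each of the at most $k$ remaining runs of intervals, let $\widetilde g$ be linear, with the end values of $g$ rounded to multiples of $T^{-2}$. There are at most $\exp(Ck\log T)$ such functions.

Replacing $g$ by $\widetilde g$ changes the sample and population means of $(h_0-g)^2+2u(h_0-g)$ by $O(U\nu)$. It changes $\|g-h_0\|$ by $O(\sqrt\nu)$. Now apply (A.10) with $V\lesssim\ell\|\widetilde g-h_0\|^2$ and $s\asymp k\log T$, and take a union bound. ∎

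**Lemma A.5** *Let $\Phi_T(x,\zeta)$ be uniformly bounded, and equicontinuous in $x$ uniformly in $\zeta$. Suppose it has period one and mean zero in $\zeta$, and that $\Phi_T\to\Phi$ for every $x$ and almost every $\zeta$. Put $q_T(x)=\Phi_T(x,\kappa(x))$. Then $\mathbb G_T(uq_T)$ converges in distribution, and in variance, to*
$$N\Big(0,\ \int_0^1\!\!\int_0^1\sigma^2(x)\,p(x)\,\Phi(x,\zeta)^2\,d\zeta\,dx\Big).$$
*Sums over a fixed number of equal consecutive subsamples are asymptotically independent.*

**Proof.** On each cell $\kappa$ is linear and increases by one, and the cells shrink. Hence $E[u^2q_T^2]$ converges to the stated variance. For the same reason the integral of $q_T$ over any interval tends to zero.

The autocovariance at lag $j\ge1$ is $\iint m_j(x,x')q_T(x)q_T(x')\,dx\,dx'$ for some integrable $m_j$, because $(X_0,X_j)$ has a density. Approximating $m_j$ in $L^1$ by step functions on rectangles shows that this tends to zero. Davydov's inequality gives a summable bound in $j$, so the variance converges.

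Finally, use blocks of length $\lceil T^{1/4}\rceil$ separated by gaps of length $\ell$. The gaps have negligible variance, and the blocks can be coupled with independent copies. The fourth moment Lyapunov sum is $O(T^{-1/4})$. This gives joint normality and independence across subsamples. ∎

Define
$$Z_T(\theta)=\mathbb G_T\big[u(F_\theta-F_0)+(F_\theta^2-F_0^2)/(2k^2)\big].$$
Expanding the squares gives the identity
$$k^6P_T\big[(Y-g_\theta)^2-(Y-h_k)^2\big]=\mathcal D(\theta)+2\lambda_TZ_T(\theta). \tag{A.11}$$

**Lemma A.6** *If $k\le T$, then $\|\widehat h-h_0\|=O_p(k^{-2}+\sqrt{U\nu})$. If $k^7\log^2T=o(T)$, then with probability tending to one $\widehat h$ has $k-1$ distinct knots and equals $g_{\widehat\theta}$ with $\widehat\theta\in\Theta$. In that case $|\widehat\theta|_*=O_p(\lambda_T)$, and $|\widehat\theta|_*=o_p(\lambda_T)$ if $\lambda_T\to\infty$.*

**Proof.** Compare the sample criteria at $\widehat h$ and $h_k$. By Lemma A.4(iii), with probability tending to one,
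$$\|\widehat h-h_0\|^2-\delta^2\lesssim\|\widehat h-h_0\|\sqrt\nu+U\nu .$$
This gives the first claim.

If $k^7\log^2T=o(T)$, then $k^3\sqrt\nu\to0$ and $k^5U\nu\to0$, so the right side is $o_p(k^{-5})$. By (A.1) and Lemma A.1, every partition that describes $\widehat h$ lies in $\mathcal U$. In particular there are $k-1$ distinct knots. Lemma A.2(i) then gives $|\widehat\theta|_*^2=o_p(k)$.

By (A.11), $|\widehat\theta|_*^2\lesssim\lambda_T|Z_T(\widehat\theta)|+o_p(\lambda_T^2)$. Lemma A.3, (A.9) and Lemma A.4(i) give
$$E\Big[1_{\mathcal E_T}\sup_{\theta\in\Theta,\ |\theta|_*\le R}|Z_T(\theta)|\Big]\lesssim R\,\omega(R),\qquad\omega(R)=\min(1,R^{-1/3})+T^{-1/4}.$$
Apply Markov's inequality on the shells $2^nK\lambda_T<|\theta|_*\le2^{n+1}K\lambda_T$ and sum over $n\ge0$. For every fixed $K>0$,
$$\Pr(|\widehat\theta|_*>K\lambda_T)\le C\,\omega(K\lambda_T)/K+o(1).$$
Both remaining claims follow. ∎

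## B Proofs of the Main Results

**Proof of Theorem 3.1.** *Step 1: the order of $\delta$.* For Example 2.2 see Lemma 4.1. In Example 2.1, each hidden layer splits each linear piece along a line into at most $w+1$ pieces. So a network has at most $N=(w+1)^L$ pieces on any line. On a piece of length $l$ parallel to $e_1$, the integrated squared error is $\gtrsim l^5$. Integrating over $[0,1]^d$ gives $\delta\gtrsim N^{-2}$.

For the upper bound, diagonalize $h_0$. It suffices to approximate $z^2$ with width $w/d$, when $\Pr(|z|>s)\lesssim e^{-\mu s}$ for some $\mu>0$.

Let $q(z)=z(1-z)$ on $[0,1]$. For even $n$, let $I_n$ be its linear interpolant at multiples of $1/n$. Let $V_n$ be the zigzag that takes the values $0,1,0,\dots,0$ at those points. Extend all three functions by zero. Then $q=I_n+n^{-2}q\circ V_n$, and hence
$$\Big\|q-\sum_{l=0}^{L-1}n^{-2l}I_n\circ V_n^{\circ l}\Big\|_\infty\le n^{-2L}.$$
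Both $I_n$ and $V_n$ are combinations of the units $(z-j/n)_+$, $0\le j\le n$. The sum is therefore computed by $L$ layers of width $n+3$, where two units carry the running total.

Now $z^2$ equals its linear interpolant at the integers minus $\sum_{j\in\mathbb Z}q(z-j)$. Use this identity on $|z|\le\lceil C\log w\rceil$ and continue linearly outside. For the term $q(z-j)$, take the smallest even $n_j\ge c\,we^{-\mu|j|/(8L)}$. For small $c$ and large $w$, the total width is at most $w/d$. For large $C$, the mean squared error is
$$\lesssim\sum_jn_j^{-4L}e^{-\mu|j|}+w^{-4L}\lesssim w^{-4L}.$$

*Step 2: a flat direction.* Write $\mathcal R(g)=\|h_0-g\|^2$, $g_0=\Pi h_0$ and $\eta=c_*\varepsilon m$. We claim that there are constants $c,C>0$, not depending on $c_*$, such that for every $0<z\le c\delta$ some $g'\in\mathcal N$ satisfies
$$\|g'-g_0\|\ge z,\qquad\mathcal R(g')\le\delta^2+C\delta z^2+3\eta . \tag{B.1}$$

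In Example 2.1, put
$$g_s(x)=g_0(x+se_1)-[h_0(x+se_1)-h_0(x)].$$
The bracket is affine, so $g_s\in\mathcal N$. The residual $h_0-g_s$ is a translate of $h_0-g_0$. Thus (2.1) gives
$$\mathcal R(g_s)+\mathcal R(g_{-s})\le(2+Cs^2)(\delta^2+\eta).$$
Since $\mathcal R(g_{-s})\ge\delta^2$, we obtain $\mathcal R(g_s)\le\delta^2+Cs^2\delta^2+3\eta$ for small $s$.

Let $0<s\le1/(2N)$, and consider a line parallel to $e_1$. The points $x_1\in[0,1]$ with no kink of $g_0$ in $[x_1,x_1+s]$ form at most $N$ intervals, of total length at least $1/2$. On each interval $g_0(x+se_1)-g_0(x)$ is constant, so $g_s-g_0$ has slope $-s\,\partial^2h_0/\partial x_1^2$. Hence
$$\|g_s-g_0\|\gtrsim s/N\asymp s\sqrt\delta .$$
Taking $s$ proportional to $z/\sqrt\delta$ proves (B.1).

In Example 2.2, use the curve of Lemma A.2(iii) with $\psi(y)=y(1-y)$ and $s\le1$. Its excess risk is $\lesssim k^{-6}s^2$. For $0\le a\le1$,
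$$\int_0^1[Q_0(\zeta-a)-Q_0(\zeta)]^2d\zeta=a^2(1-a)^2/3 .$$
Integrating (A.7) cell by cell therefore gives $\|g_{\theta(s)}-h_k\|\gtrsim k^{-2}s$. Taking $s$ proportional to $k^2z$ proves (B.1).

*Step 3: the perturbation.* Take $z=8c_*m$. Put $e=(g'-g_0)/\|g'-g_0\|$, $h_1=h_0+\varepsilon e$ and $\bar g=\Pi h_1$. For every $g$,
$$\|h_1-g\|^2=\mathcal R(g)-2\varepsilon\langle e,g-h_0\rangle+\varepsilon^2 .$$
Compare $\bar g$ with $g'$ and use $\mathcal R(\bar g)\ge\delta^2$. This gives
$$2\varepsilon\langle e,\bar g-g_0\rangle\ge2\varepsilon z-C\delta z^2-4\eta .$$
Here $4\eta=\varepsilon z/2$ and $\delta z\le8c_*\varepsilon$. For small $c_*$ the right side is at least $\varepsilon z$. So $\|\bar g-g_0\|\ge z/2$, which proves (i).

In (ii), the Kullback–Leibler divergence between the two laws of the sample is $T\varepsilon^2/2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The events $\{\|\widetilde g-\Pi h\|<c_*m\}$ for $h=h_0$ and $h=h_1$ are disjoint by (i). The two error probabilities therefore sum to at least $1/2$. ∎

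**Proof of Theorem 3.2.** By Lemmas A.3 and A.6, $k^2\|\widehat h-h_k\|_\infty\lesssim\min(1,|\widehat\theta|_*)=O_p(\min(1,\lambda_T))$. ∎

**Proof of Theorem 4.1.** The map $\alpha\mapsto\theta$ is a local diffeomorphism, and the gradient of the risk vanishes at $h_k$. So $v_i^*$ can be computed in the coordinates $\theta$. In these coordinates $H$ is the bilinear form $k^{-6}\mathsf H$, where $\mathsf H=\frac12\mathcal D''(0)$.

Let $\dot d[\theta]$ be linear on each cell of $h_k$, with end values equal to the derivatives of those of $d$ in the direction $\theta$. By (A.1) and (A.5),
$$\mathsf H(\theta,\widetilde\theta)=10A\int\varphi'\widetilde\varphi'+k^6\langle\dot d[\theta],\dot d[\widetilde\theta]\rangle+o(|\theta|_*|\widetilde\theta|_*).$$
Lemma A.2(i) gives $\mathsf H(\theta,\theta)\gtrsim|\theta|_*^2$ and $k^3\|\dot d[\theta]\|\lesssim|\theta|_*$. In particular $H$ is nonsingular.

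Apply (A.7) and (A.8) to $s\theta$ and let $s\to0$. The derivative of $f_i(g_\theta)$ at zero satisfies
$$k^{2+i}\dot f_i[\theta]=c_i(x)Q_i'(\kappa(x))\,\varphi(G(x))+1\{i=1\}\,k^3\int_0^x\dot d[\theta]+O(|\theta|_*/\sqrt k).$$
Let $\theta^\dagger=(\varphi^\dagger,b^\dagger)$ solve $\mathsf H(\theta^\dagger,\cdot)=k^{2+i}\dot f_i[\cdot]$. Then $|\theta^\dagger|_*=O(1)$.

Test this equation against the initial velocity of the curve in Lemma A.2(iii), for which $k^3\|\dot d\|=O(1/k)$. For each $\psi\in C^2\cap H_0^1$ we obtain
$$10A\int\varphi^{\dagger\prime}\psi'=c_i(x)Q_i'(\kappa(x))\,\psi(G(x))+o(1).$$
Now $\int\partial_z\Gamma(y,z)\psi'(z)\,dz=\psi(y)$. Hence, along any sequence of points $x$,
$$\varphi^\dagger-c_i(x)Q_i'(\kappa(x))\,\Gamma(G(x),\cdot)/(10A)$$
is bounded in $H_0^1$ and converges weakly to zero. It therefore converges uniformly.

We have $v_i^*=-k^{2-i}\dot F[\theta^\dagger]$. By (A.7), uniformly in $z$,
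$$-\dot F[\theta^\dagger](z)=c_0(z)Q_0'(\kappa(z))\,\varphi^\dagger(G(z))+o(1).$$
This proves (4.2).

By Davydov's inequality, neither the remainder in (4.2) nor $h_0-h_k=O(k^{-2})$ contributes to the normalized variance. Pass to a subsequence on which $x$ and $Q_i'(\kappa(x))$ converge. Then (4.3) follows from Lemma A.5, (4.1) and $\int_0^1Q_0'^2=1/3$. ∎

**Proof of Lemma 4.2.** Write $\mathcal W_\lambda(\psi)=\iint K_\psi\,dW$. The map $\psi\mapsto K_\psi\in L^2$ is Lipschitz in the supremum norm. By (A.9) and Dudley's entropy bound, there is a version continuous on each compact set $\mathcal K_R$, with $E\sup_{\mathcal K_R}|\mathcal W_\lambda|\lesssim R$. By the Borel–Cantelli lemma along dyadic $R$, this supremum is almost surely $o(R^2)$. Since $|\psi|_1$ is lower semicontinuous, a minimizer exists.

For $\lambda=0$, $\mathcal W_0$ is linear and $\mathcal M_0$ is strictly convex. The first order condition in the direction $\Gamma(y,\cdot)$ gives the stated formula.

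Let $\lambda>0$. Then $K_\psi$ is bounded in $L^2$. It also determines $\psi$: if $K_\psi=K_{\widetilde\psi}$, then $\lambda(\psi-\widetilde\psi)$ is integer valued, continuous and zero at the origin.

Uniqueness follows from a standard Gaussian argument (cf. Kim and Pollard, 1990, Lemma 2.6). Take a unit vector $e\in L^2([0,1]^2)$, put $\xi=\iint e\,dW$, and condition on the part of $W$ independent of $\xi$. Then $\min\mathcal M_\lambda$ is a finite concave function of $\xi$. It is almost surely differentiable at the realized value, and there all minimizers have the same $\iint eK_\psi$. Letting $e$ run through a basis proves uniqueness.

For the support, fix $\psi^\circ\in H_0^1$ and shift $W$ by $-n\,\bar\sigma(y)Q_0(\zeta-\lambda\psi^\circ(y))$. The integral $\int_0^1Q_0(\zeta-a)^2d\zeta$ does not depend on $a$. So, up to a constant, the shift adds a positive multiple of $n\iint(K_\psi-K_{\psi^\circ})^2$ to $\mathcal M_\lambda$.

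Comparison with $\psi^\circ$ shows that, as $n\to\infty$, the shifted minimizers stay bounded in $H_0^1$ and their kernels converge to $K_{\psi^\circ}$. They therefore converge uniformly to $\psi^\circ$. Each shifted law is equivalent to the original one by the Cameron–Martin theorem. Hence every uniform neighborhood of $\psi^\circ$ has positive probability. ∎

**Proof of Theorem 4.2.** Define
$$\mathcal W_T(\psi)=\mathbb G_T\big[u\,c_0(X)\,D_{\lambda_T}(\kappa(X),\psi(G(X)))\big].$$
By Lemma A.5 and (4.1), its finite dimensional distributions converge to those of $\mathcal W_\lambda$. Lemma A.4(i), applied to differences, gives stochastic equicontinuity. So $\mathcal W_T\to_d\mathcal W_\lambda$ in $C(\mathcal K_R)$ for every $R$.

Write $\theta=\lambda_T\vartheta$, and let $\psi$ be the first component of $\vartheta$. For $|\vartheta|_*\le R$, consider the functions
$$(F_\theta-F_0)/\lambda_T-c_0D_{\lambda_T}(\kappa,\psi\circ G).$$
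By Lemma A.3 they are Lipschitz in $\vartheta$ and uniformly $O(k^{-1/2})$. Apply Lemma A.4(i) to them and to $(F_\theta^2-F_0^2)/\lambda_T$. This gives $Z_T(\theta)/\lambda_T=\mathcal W_T(\psi)+o_p(1)$ uniformly. By Lemma A.2(ii), (A.11) divided by $\lambda_T^2$ then equals
$$10A|\psi|_1^2+2\mathcal W_T(\psi)+k^6\|d\|^2/\lambda_T^2+o_p(1),$$
uniformly over $|\vartheta|_*\le R$.

By Lemma A.6, $\widehat\theta/\lambda_T$ is bounded in probability. Compare $\widehat\theta$ with the point $\theta(\lambda_T)$ of Lemma A.2(iii). For every fixed $\psi\in C^2\cap H_0^1$,
$$10A|\widehat\psi|_1^2+2\mathcal W_T(\widehat\psi)+k^6\|\widehat d\|^2/\lambda_T^2\le10A|\psi|_1^2+2\mathcal W_T(\psi)+o_p(1). \tag{B.2}$$

The variables $\widehat\psi\in C[0,1]$, $|\widehat\psi|_1$ and $k^3\|\widehat d\|/\lambda_T$, together with the restrictions of $\mathcal W_T$ to $\mathcal K_1,\mathcal K_2,\dots$, are jointly tight. Take any subsequential limit, and use (B.2) for a countable set of $\psi$ that is dense in $H_0^1$. By lower semicontinuity, the limit of $\widehat\psi$ minimizes $\mathcal M_\lambda$, and the limit of $k^3\|\widehat d\|/\lambda_T$ is zero. By Lemma 4.2,
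$$(\widehat\psi,\mathcal W_T)\to_d(\psi_\lambda,\mathcal W_\lambda),\qquad k^3\|\widehat d\|=o_p(\lambda_T). \tag{B.3}$$
Equation (4.4) now follows from (A.7) for $i=0$. For $i=1$ it follows from (A.1), (A.8) and (B.3). ∎

**Proof of Theorem 4.3.** Under Assumption 4.1, $\{\kappa(x)\}\to\zeta_0$. Also $Q_i$ is smooth near $\zeta_0$, with $Q_i(\zeta_0)\ne0$ and $Q_i'(\zeta_0)\ne0$. By (4.3),
$$S_T(h)=\frac{k^{2+i}[f_i(\widehat h)-f_i(h)]}{\lambda_T\,c_i(x)\,|Q_i'(\zeta_0)|\,\Omega(G(x))^{1/2}}\,(1+o(1)). \tag{B.4}$$

(i) Put $y=G(x)$. By (4.4), the numerator for $h=h_k$ is $\lambda_T[c_i(x)Q_i'(\zeta_0)\widehat\psi(y)+o_p(1)]$. By (B.3) and Lemma 4.2,
$$10A\,\widehat\psi(y)=-\mathcal W_T(\Gamma(y,\cdot))+o_p(1)=\mathbb G_T\big[u\,c_0Q_0'(\kappa)\,\Gamma(y,G)\big]+o_p(1).$$
The second equality is Lemma A.5 with $\Phi=0$. Comparison with (4.2) gives the linear representation, and Lemma A.5 gives normality. By Lemma 4.1, $|S_T(h_0)-S_T(h_k)|\asymp1/\lambda_T\to\infty$.

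(ii) Insert (4.4) and Lemma 4.1 in (B.4). The limits are bounded because $Q_i$ is bounded. They are nondegenerate by Lemma 4.2.

(iii) On $\Theta$ we have $\|h_0-g_\theta\|_\infty\lesssim k^{-2}$. The argument of Lemma 4.1 gives $|\int_0^xr|\lesssim k^{-3}$ there. By Lemmas A.2(i) and A.6, $k^3\|\widehat d\|=o_p(\lambda_T)$. So the numerator of (B.4) is $O_p(1)+o_p(\lambda_T)=o_p(\lambda_T)$ for both centerings.

The last assertion follows by passing to subsequences on which $\lambda_T$ converges in $[0,\infty]$. ∎

**Proof of Proposition 4.4.** Integrating (4.3) cell by cell shows that the denominator is $\asymp k^4$. For $k\le T$, Lemma A.6 bounds the numerator by $O_p(Tk^{-4}+T^{1/8}k\log^2T)=o_p(k^4)$. For $k>T$, the numerator is $O(T)$ because the sieve is bounded. ∎

**Proof of Theorem 5.1.** Let $\|q\|_{BV}$ be the supremum norm of $q$ plus its total variation. By Lemma A.4(ii) and integration by parts, the centered weighted sums of $uq(X)$ and of $q(X)$, divided by $\sqrt T$, are $O_p(1)\|q\|_{BV}$. This holds simultaneously for all piecewise smooth $q$.

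By Lemma A.6, the estimated cells have length $\asymp1/k$ with probability tending to one. Let $v^\circ\in\widehat{\mathcal V}$ represent $f_i$ under the population inner product.

For $i=0$, $v^\circ$ is supported on one cell and is $O(k)$. For $i=1$, it is the projection of $1_{[0,x]}/p$. It is then bounded, and within $O(1/k)$ of that function on every cell except the one containing $x$. In both cases $\|v^\circ\|_{BV}\lesssim k^{1-i}$.

Uniformly over cells, the sample and population Gram matrices of linear functions have relative difference $O_p(k/\sqrt T)$. Hence
$$\|\widehat v-v^\circ\|_{BV}=O_p(k^2/\sqrt T)\,\|v^\circ\|_\infty,$$
and so $\|\widehat v\|_{BV}=O_p(k^{1-i})$.

Also $\|h_0-\widehat h\|_{BV}=O_p(1/k)$, by the formula for $F_\theta$ in the proof of Lemma A.3, and $\sum_t\chi_m(t/T)=O(1)$. Therefore $\widehat\Lambda_m=O_p(k^{1-i})$. Since $\|v_i^*\|_{sd}\asymp k^{2-i}$, both claims follow from Theorem 4.3(i). ∎

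**Proof of Theorem 5.2.** By stationarity, Theorem 4.3(i) applies to each subsample, with the same $h_k$ and $v_i^*$. By (4.2) and Lemma A.5, the $M+1$ standardized estimates converge jointly to independent standard normal variables. The continuous mapping theorem completes the proof. ∎
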